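# Factored Representation Learning without an Injective Tangent-Space Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism diversity can identify the factors of a conditional generator $x=g(z,u)$ from unpaired conditional laws. The existing guarantee, due to Fu et al., requires that no two latent states share a tangent space. We show that much less is needed. For real-analytic generators with positive gains, and for every positive $C^1$ latent density, it suffices that all factors but one turn the tangent space somewhere. This threshold is sharp. With three or more factors and a generic latent density, diverse models are identifiable with no hypothesis on their tangent spaces. Two conditions then suffice, even for linear generators and for equal latent and observed dimensions. With two factors, two conditions can fail for every smooth density, whereas four pairwise separating conditions generically suffice for smooth models. All of the guarantees allow the generator to cross itself.

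## 1 Introduction

How much curvature does a generator need before its factors can be recovered? Unpaired data give one observation law for each condition $u$, but do not say which observations come from the same latent state. A proof of identifiability must first align the conditions and then separate the factors.

Fu et al. [1] do both for generators in which conditioning rescales the response to each factor. Distinct gain profiles separate the factors. Alignment comes from assuming that the tangent space $\Gamma(z)$ of the data manifold determines $z$. This excludes linear generators, cylinders, periodic graphs, and every model with $d_x=d_z$.

We make three contributions. ***(i) Every density.*** For analytic generators with positive gains, we replace injectivity of $\Gamma$ by the requirement that at most one factor be flat (Theorem 1). ***(ii) Generic densities.*** We remove the hypothesis on $\Gamma$ altogether, both in the regularity class of [1] (Theorem 2) and for almost every member of explicit smooth exponential families (Theorem 3). ***(iii) Sharpness.*** Counterexamples show that two flat factors, negative gains, and two-factor models are real obstructions (Proposition 1).

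## 2 Background and Related Work

**Alignment and measure-preserving maps.** Nonlinear latent models are not identifiable without further structure [2]. Examples of such structure are a conditional prior [3], an additive decoder [4], and orthogonal Jacobian columns [5]. Xi and Bloem-Reddy [6] describe the ambiguity through measure-preserving maps of the latent space. Three ways of excluding these maps are relevant here.

**(1) Additional observations.** Unpaired translation can be identified by matching several conditional laws with one map [7], or from Jacobian sparsity and one paired sample [8]. We have one law per generator and no paired sample.

**(2) An invariant that separates points.** The closest result is Theorem 1 of [1], where the invariant is $\Gamma$. In work on counterfactual maps, Braun et al. [9] combine recurrence with Smith's fixed-point theorem to exclude symmetries of a locally injective invariant. Theorem 1(i) is their argument applied to $\Gamma$. Parts (ii) and (iii) treat invariants that have singularities or are nowhere locally injective.

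**(3) Generic asymmetry.** Genericity has been used to exclude isometries of a data manifold [10] and affine symmetries of Gaussian components [11]. Those families of maps are finite-dimensional, whereas ours are infinite-dimensional. Our generators are conjugate nets related by Combescure transformations, objects studied by Darboux; see Tsarev [12]. We combine their classical compatibility equations with an entropy comparison of the kind used by Vitushkin and Kolmogorov for superpositions [13], and with the dimension count behind multijet transversality [14].

## 3 How Much Curvature Does a Factored Model Need?

Section 3.1 fixes the model class. Sections 3.2 and 3.3 treat arbitrary and generic densities, and Section 3.4 gives the counterexamples.

### 3.1 Models and Factor Recovery

Write $d=d_z\ge2$, and let $\mathcal U$ be a finite set of conditions containing a reference $0$. A *model* consists of a product $\mathcal Z$ of $d$ open intervals, a positive $C^1$ probability density $p$ on $\mathcal Z$, and proper $C^2$ immersions $g_u:\mathcal Z\to\mathbb R^{d_x}$, $d_x\ge d$, with two properties.

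- *No self-tangency:* the map $z\mapsto(g_u(z),\operatorname{col}Dg_u(z))$ is injective. Every embedding has this property.
- *Shared directions:* $\partial_i g_u=a_i(z,u)\,\partial_i g_0$, with nonzero gains $a_i$.

Thus $\Gamma(z)=\operatorname{col}Dg_u(z)$ does not depend on $u$. The *profile* of factor $i$ is $\mathbf a_i(z)=(a_i(z,u))_{u\in\mathcal U}$.

**Assumption 1 (Diversity [1]).** For all $i\ne j$, we have $\mathbf a_i\ne\mathbf a_j$ on a dense subset of $\mathcal Z$.

Since $a_i(z,0)=1$, this is the rank condition of [1]. Throughout, the true model $(g,p)$ is diverse. A *candidate* is any model $(\hat g,\hat p)$, on a domain $\widehat{\mathcal Z}$ of the same dimension, with $(g_u)_\#p=(\hat g_u)_\#\hat p$ for all $u$. By Lemma 1, there are unique $C^2$ diffeomorphisms $H_u$ with $g_u=\hat g_u\circ H_u$.

**Definition 1 (Factor recovery).** A candidate *recovers factor $i$* if there are an index $j$ and a scalar $C^2$ diffeomorphism $h$ such that $(H_u(z))_j=h(z_i)$ for all $z$ and $u$.

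Recovery of all factors is exactly the conclusion of [1, Theorem 1].

### 3.2 Identifiability for Every Latent Density

Call factor $i$ *flat* if $\partial_i\Gamma\equiv0$, and *curved* otherwise. By Lemma 3, factor $i$ is curved exactly when $\partial_i^2g_0(z)\notin\Gamma(z)$ at some point $z$. Let $\Omega$ be the open set where $\partial_i\Gamma\neq0$ for every curved factor $i$.

**Assumption 2 (Regular curvature).** The set $\Omega$ is dense, and each point of $\mathcal Z$ has a neighborhood that meets only finitely many components of $\Omega$.

**Theorem 1 (Identifiability for every density).**

*(i) If $\Gamma$ is locally injective, every candidate recovers all factors.*

*For (ii) and (iii), suppose that both models have positive gains and that Assumption 2 holds. Assumption 2 is automatic when $g_0$ is real analytic.*

*(ii) If at most one factor is flat, the candidate recovers all factors.*

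*(iii) Whatever the number of flat factors, a diverse candidate recovers every curved factor.*

**Scope of the assumptions.** Part (i) contains the theorem of [1]. For an example of (ii), take constants $c_i(u)>0$ with $c_i(0)=1$ and distinct profiles, and let

$$g_u(z)=\Big(c_1(u)z_1,\ \dots,\ c_d(u)z_d,\ \sum_{i<d}c_i(u)\sin z_i\Big).$$

Here $\Gamma$ is periodic, has folds, and is nowhere locally injective. The candidate need only be $C^2$, even when the true generator is analytic.

**Proof sketch.** A misalignment is a diffeomorphism that preserves $p$ and $\Gamma$. It descends to the curved coordinates, where recurrence forces it to have finite order. Smith's theorem supplies fixed points, but these may be singular points of $\Gamma$. At such points, a curvature identity shows that the eigenvalues of the Jacobian are its diagonal entries. Positivity of the gains then forces the map to be the identity. A single flat coordinate is aligned by its conditional quantiles. The proof is in Appendix C.2.

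### 3.3 Identifiability without Curvature

**Theorem 2 (Identifiability for generic densities).** *Let $d\ge3$. There is a residual, hence dense, set $\mathcal G$ of positive $C^1$ densities, depending only on $\mathcal Z$, with the following property. For every $p\in\mathcal G$ and every diverse generator, all factors are recovered by each candidate that has at least three distinct profiles at a dense set of points. In particular, they are recovered by every diverse candidate.*

A residual set of $C^1$ densities need not contain smooth ones, so we also give a smooth version. Fix a smooth positive probability density $p_0$ on $\mathcal Z$. For a polynomial $\theta$ of degree at most $L$, put

$$p_\theta(z)\propto p_0(z)\exp\theta(\tanh z_1,\dots,\tanh z_d).$$

Call two conditions $u,v$ *separating* if the $d$ ratios $a_i(z,v)/a_i(z,u)$ are pairwise distinct on a dense set.

**Theorem 3 (Smooth models).** *There is $L=L(d)$ such that, for Lebesgue-almost every $\theta$, the following holds. If $p=p_\theta$ and the true and candidate generators are $C^\infty$, the candidate recovers all factors in each of these cases:*

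*(i) $d\ge3$ and the candidate has at least three distinct profiles at a dense set of points;*

*(ii) $d\ge3$ and the true model has three pairwise separating conditions;*

*(iii) $d=2$ and the true model has four pairwise separating conditions.*

*In (i) and (ii), one null set works for all generators. In (iii), the true generator is fixed first and the null set may depend on it.*

**Scope of the assumptions.** Neither theorem restricts $\Gamma$, and both allow $d_x=d$ and gains of either sign. Two conditions can suffice in Theorem 2 and Theorem 3(i). Parts (ii) and (iii) of Theorem 3 ask for no diversity of the candidate.

**Proof sketch.** Three distinct profiles make a mixed third derivative of the generator a universal function of its lower derivatives. The possible misalignments therefore have fewer degrees of freedom than one function of $d$ variables. Yet a misalignment must carry the density near one point to the density near another, and these two pieces of the density can be varied independently. Appendices C.3 and C.4 make this count precise.

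### 3.4 Sharpness

**Proposition 1 (Counterexamples).** *In each of the following settings there are a smooth diverse model with two conditions and a smooth diverse candidate that fails to recover all factors:*

*(a) any $d\ge2$, Gaussian $p$, polynomial generators, positive gains, and exactly two flat factors;*

*(b) any $d\ge2$, Gaussian $p$, polynomial generators, no flat factor, and one negative candidate gain;*

*(c) $d=2$, any prescribed smooth positive density on $\mathbb R^2$, positive gains, and the true generator $g_0(z)=z$, $g_1(z)=(z_1,2z_2)$.*

By (a), the threshold in Theorem 1(ii) is optimal and Theorem 2 cannot hold for every density. By (b), positivity cannot be dropped from Theorem 1(ii) and (iii). By (c), Theorem 3(i) has no analogue for diverse two-factor models.

## 4 Conclusion

Tangent spaces need not label latent states for mechanism diversity to identify them. For analytic generators with positive gains, one flat factor is harmless under every density, while two may not be. For generic densities and at least three factors, diverse models need no curvature at all.

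**Limitations and future work.** We retain shared directions, properness, and noiseless observations. We do not characterize the exceptional densities, and we do not claim that the numbers of conditions in Theorem 3(ii) and (iii) are minimal. Whether the local finiteness in Assumption 2 can be removed is also left open.

## References

[1] M. Fu, S. Ge, H. Liu, Z. Li, F. Feng, K. Zhang, and B. Huang. Factored representation learning through mechanism diversity. *NeurIPS*, 2026.

[2] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

[3] I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

[4] S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

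[5] M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

[6] Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: Characterization and strong identifiability. *AISTATS*, 2023.

[7] S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*, 2024.

[8] S. Shrestha, S. Timilsina, H.-S. Nguyen, and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

[9] M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

[10] S. Syrota, A. Lopez I Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

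[11] P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

[12] S. P. Tsarev. Classical differential geometry and integrability of systems of hydrodynamic type. arXiv:hep-th/9303092, 1993.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.

[14] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[15] G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

[16] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

# Appendix

**Roadmap.** Appendix A collects notation. Appendix B specifies the meaning of genericity and states the external results we use. Appendix C contains the proofs.

## A Notation

| Symbol | Meaning |
|---|---|
| $D_u$ | The gain matrix $\operatorname{diag}(a_1(\cdot,u),\dots,a_d(\cdot,u))$ |
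| $r_u=H_u^{-1}$ | The relabeling, so that $\hat g_u=g_u\circ r_u$ |
| $s_u=r_u\circ r_0^{-1}$ | The misalignment of condition $u$ |
| $\Pi(z)$ | The orthogonal projector onto $\Gamma(z)^\perp$, a $C^1$ map that we identify with $\Gamma$ |
| $\eta_i=\Pi\,\partial_i^2g_0$ | The curvature vector of factor $i$ |
| $J$, $F$ | The sets of curved and flat factors |
| $\mathbb R^F$ | $\operatorname{span}\{e_i:i\in F\}$ |

Hats denote the corresponding objects of the candidate. A *box* is a product of open intervals.

## B Formal Statements

**Genericity in Theorem 2.** We give the positive $C^1$ probability densities on $\mathcal Z$ the topology of $C^1$ convergence on compact sets. They form a $G_\delta$ subset of the Fréchet space $C^1(\mathcal Z)$. Indeed, positivity is a $G_\delta$ condition, and among positive functions $\int p\le1$ is closed while $\int p>1-1/n$ is open. They therefore form a Baire space. A set is *residual* if its complement is a countable union of nowhere dense sets.

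**Fact 1 (Smith; see [15, Chapter III]).** A homeomorphism of $\mathbb R^n$ whose order is a prime power has a fixed point.

**Fact 2 ([16, §2]).** The connected components of a semianalytic set form a locally finite family. This applies to $\{\varphi\ne0\}$ for a real-analytic function $\varphi$.

**Fact 3 ([13]).** Fix an $n$-dimensional cube and a bound $M$. The functions on the cube whose derivatives of order at most two are bounded by $M$ can be split into $\exp O(\epsilon^{-n/2})$ classes of uniform diameter at most $\epsilon$.

## C Proofs

### C.1 Common Lemmas

**Lemma 1 (Relabelings).** *For each $u$ there is a unique $C^2$ diffeomorphism $r_u:\widehat{\mathcal Z}\to\mathcal Z$ with $\hat g_u=g_u\circ r_u$. It satisfies $\Gamma\circ r_u=\widehat\Gamma$ and $(r_u)_\#\hat p=p$.*

*Proof.* By properness and positivity, the images of $g_u$ and $\hat g_u$ both equal the support of the common law. The maps $G=(g_u,\Gamma)$ and $\widehat G=(\hat g_u,\widehat\Gamma)$ are injective and proper, so they are homeomorphisms onto closed sets.

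Cover $\mathcal Z$ by countably many compact sets $K_n$, each having a neighborhood on which $g_u$ is an embedding. The closed sets $\hat g_u^{-1}(g_u(K_n))$ cover $\widehat{\mathcal Z}$, so the union of their interiors is dense by Baire's theorem. On each interior, $\hat g_u$ maps into one embedded sheet of $g_u$, and the tangent spaces agree. Hence $\widehat G(\hat z)\in G(\mathcal Z)$ for a dense set of $\hat z$, and therefore for all $\hat z$. By symmetry, $G$ and $\widehat G$ have the same image.

Thus $r_u=G^{-1}\circ\widehat G$ is a homeomorphism. It is a $C^2$ diffeomorphism because both generators are immersions. Any diffeomorphism $r$ with $\hat g_u=g_u\circ r$ satisfies $\widehat G=G\circ r$, which gives uniqueness.

Suppose $g_u(z)=g_u(z')$ with $z\ne z'$. The tangent spaces differ, so some local $C^1$ function $\varphi$ vanishes on the sheet through $z'$ and has $d(\varphi\circ g_u)(z)\ne0$. All such pairs near $(z,z')$ therefore have their first member in one hypersurface. By a countable cover, the points that share their image with another point form a null set. The laws $p$ and $(r_u)_\#\hat p$ are absolutely continuous and have the same image under $g_u$, so they coincide. □

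Consequently, each $s_u$ preserves both $p$ and $\Gamma$.

The next lemma is the separation step of [1], stated locally and for a subset of the conditions.

**Lemma 2 (Separation).** *Suppose $r_u=r$ on a box $V$ for all $u\in\mathcal V\subseteq\mathcal U$. Suppose also that the true profiles, restricted to $\mathcal V$, are pairwise non-proportional on a dense set. Then $r$ is a permutation followed by scalar diffeomorphisms on $V$, and the candidate has $d$ distinct profiles at a dense set of points of $V$.*

*Proof.* Put $K=Dr$ and write $D\hat g_0=Dg_0(r)E$. Differentiating $\hat g_u=g_u\circ r$ gives

$$a_i(r,u)K_{ij}=E_{ij}\,\hat a_j(\cdot,u)\qquad(u\in\mathcal V).$$

If $K_{ij}\ne0$, the restrictions of $\mathbf a_i\circ r$ and $\hat{\mathbf a}_j$ to $\mathcal V$ are proportional. Each column of $K$ thus has at most one nonzero entry, first on a dense set and then everywhere by continuity. Since $K$ is invertible and $V$ is connected, its nonzero entries follow one fixed permutation. Both claims follow. □

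Taking $\mathcal V=\mathcal U$ and $V=\widehat{\mathcal Z}$, we see that **all factors are recovered as soon as $s_u=\mathrm{id}$ for every $u$**.

**Lemma 3 (Conjugacy and curvature).** *In any model, on the closure of $\{\mathbf a_i\ne\mathbf a_j\}$,*

$$\partial_{ij}g_u\in\operatorname{span}(\partial_ig_u,\partial_jg_u)\quad\text{for all }u.\tag{1}$$

*In a diverse model,*

$$(\partial_i\Pi)\,\partial_jg_0=-\delta_{ij}\eta_i,\qquad \ker D\Pi=\operatorname{span}\{e_i:\eta_i=0\}.\tag{2}$$

*Proof.* The gains $a_i=\langle\partial_ig_u,\partial_ig_0\rangle/|\partial_ig_0|^2$ are $C^1$. Equality of the mixed derivatives of $g_u$ gives, for $i\neq j$,

$$(a_i-a_j)\,\partial_{ij}g_0=(\partial_ia_j)\,\partial_jg_0-(\partial_ja_i)\,\partial_ig_0.\tag{3}$$

This proves (1) for $g_0$ where the profiles differ. It follows for $g_u$ by differentiating $\partial_ig_u=a_i\partial_ig_0$, and it extends to the closure by continuity.

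Differentiating $\Pi\,\partial_jg_0=0$ and using (1) gives the first identity in (2). A directional derivative $\dot\Pi$ is symmetric and satisfies $\Pi\dot\Pi\Pi=0$. It therefore vanishes exactly when it vanishes on $\Gamma$, which gives the second identity. □

### C.2 Proof of Theorem 1

We begin with the recurrence argument used in [9].

**Lemma 4 (Recurrence).** *Let $\tau$ be a homeomorphism of a box. Suppose it preserves a map $\Phi$ and a probability measure of full support, and that $\Phi$ is locally injective on a nonempty connected open set $A$. Then every power of $\tau$ with a fixed point in $A$ is the identity on $A$, and some positive power has such a fixed point.*

*Proof.* The fixed set of a power is closed in $A$, and it is open by local injectivity. Now take a nonempty open $V\subseteq A$ on which $\Phi$ is injective. The sets $\tau^n(V)$ have equal positive measure, so they cannot all be disjoint. Hence $y$ and $\tau^n(y)$ both lie in $V$ for some $y$ and some $n\ge1$. They have the same value of $\Phi$, so they are equal. □

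**Part (i).** By Lemma 4 with $A=\mathcal Z$, the map $s_u$ has finite order. If $s_u\ne\mathrm{id}$, one of its powers has prime order. That power has a fixed point by Fact 1, so it is the identity by Lemma 4. This is a contradiction.

**Analytic generators.** If $g_0$ is analytic, then $\varphi=\prod_{i\in J}|\eta_i|^2$ is analytic and not identically zero. By (2), $\Omega=\{\varphi\neq0\}$. This set is dense, and Fact 2 gives the rest of Assumption 2.

**Parts (ii) and (iii).** We may assume $J\ne\emptyset$. Fix $u$ and write $s=s_u$.

*Step 1: descent to the curved coordinates.* The map $\Pi$ depends only on $z_J$; write $\Pi(z)=\bar\Pi(z_J)$. By (2), $\Omega$ is the set where $D\Pi$ has rank $|J|$. Thus $\Omega=\Omega_J\times\mathcal Z_F$, and $\bar\Pi$ is an immersion on $\Omega_J$.

Since $\Pi\circ s=\Pi$, the map $s$ preserves $\Omega$, and on $\Omega$ its derivative preserves $\ker D\Pi=\mathbb R^F$. By density, $Ds$ preserves $\mathbb R^F$ everywhere. The same holds for $s^{-1}$. Hence $s(z)_J=\bar s(z_J)$ for a $C^2$ diffeomorphism $\bar s$ of $\mathcal Z_J$. It preserves $\bar\Pi$ and the marginal law of $z_J$.

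*Step 2: frames along a fiber.* Put

$$W=\operatorname{span}\{\partial_kg_0:k\in F\},\qquad W_i=W+\mathbb R\,\partial_ig_0\quad(i\in J).$$

On $\Omega$, equation (2) identifies $W$ with the common kernel in $\Gamma$ of the matrices $\partial_j\Pi$, $j\in J$. It identifies $W_i$ with the common kernel for $j\in J\setminus\{i\}$. These spaces therefore depend only on $z_J$, on $\Omega$ and hence everywhere by continuity.

Whenever $\Gamma(z')=\Gamma(z)$, define the invertible matrix $B(z,z')$ by $Dg_0(z')=Dg_0(z)B(z,z')$. If $z'_J=z_J$, then $B$ preserves $\mathbb R^F$ and its block $B_{JJ}$ is diagonal. Since $B(z,z)=I$ and $\mathcal Z_F$ is connected,

$$z'_J=z_J\quad\Longrightarrow\quad B_{JJ}\text{ is positive diagonal and }\det B_{FF}>0.\tag{4}$$

Differentiating $\hat g_u=g_u\circ s\circ r_0$ and using $D\hat g_u=D\hat g_0\widehat D_u$ gives

$$B(z,s(z))\,D_u(s(z))\,Ds(z)=Dr_0\,\widehat D_u\,(Dr_0)^{-1},\tag{5}$$

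with the right side evaluated at $r_0^{-1}(z)$. All eigenvalues of the left side are therefore positive.

*Step 3: the spectrum at a fixed point.* Let $t$ be a power of $s$, and suppose that the induced map $\bar t$ fixes $y\in\mathcal Z_J$. We claim that, for every diagonal matrix $\Delta$,

$$\det\big(\lambda I-\Delta\,D\bar t(y)\big)=\prod_{i\in J}\big(\lambda-\Delta_{ii}\,\partial_i\bar t_i(y)\big).\tag{6}$$

Write $R=Dt(z)$ and $B=B(z,t(z))$. Differentiate $\Pi=\Pi\circ t$ in $z_i$, and apply the resulting matrix to $\partial_jg_0(t(z))$. By (2),

$$B_{ij}\,\eta_i(z)=R_{ji}\,\eta_j(t(z)).$$

Take distinct $i_1,\dots,i_n\in J$ with $n\ge2$, and put $i_{n+1}=i_1$. Multiply the norms of these identities over the pairs $(i_l,i_{l+1})$, and separately over the pairs $(i_l,i_l)$. On $\Omega$ the curvature factors are nonzero and cancel, leaving

$$\prod_{l}|R_{i_{l+1}i_l}|\,|B_{i_li_l}|=\prod_l|B_{i_li_{l+1}}|\,|R_{i_li_l}|.$$

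By continuity this holds on all of $\mathcal Z$. At a point with $z_J=y$, equation (4) now gives $\prod_lR_{i_{l+1}i_l}=0$.

Since $R_{JJ}=D\bar t(y)$, every non-identity permutation contributes zero to the Leibniz expansion of the determinant in (6). This proves the claim.

*Step 4: $\bar s$ has finite order.* By Lemma 4, on each component of $\Omega_J$ some positive power of $\bar s$ is the identity. By Assumption 2 and continuity, each point of $\mathcal Z_J$ then has a neighborhood on which some positive power is the identity. We deduce:

(R) If a power $\tau$ of $\bar s$ has $\tau(y)=y$ and $D\tau(y)=I$ at one point $y$, then $\tau=\mathrm{id}$.

The set of such points $y$ is closed. To see that it is open we use Bochner's averaging trick. Choose $m\ge1$ with $\tau^m=\mathrm{id}$ near $y$, and put $\Psi=\sum_{k=0}^{m-1}\tau^k$. Then $\Psi\circ\tau=\Psi$ near $y$, and $D\Psi(y)=mI$. So $\Psi$ is injective near $y$, and $\tau=\mathrm{id}$ near $y$. Connectedness proves (R).

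Applying (R) on one component of $\Omega_J$ shows that $\bar s$ has finite order.

*Step 5: $\bar s=\mathrm{id}$.* Suppose an odd prime $q$ divides the order of $\bar s$. A power $\tau$ of order $q$ has a fixed point $y$ by Fact 1. The matrix $D\tau(y)$ satisfies $D\tau(y)^q=I$ and has real eigenvalues by (6), so it equals $I$. This contradicts (R).

The order of $\bar s$ is therefore a power of two, and $\bar s$ itself has a fixed point $y$ by Fact 1. Choose $z$ with $z_J=y$. All three factors on the left of (5) preserve $\mathbb R^F$. By (4), the map they induce on $\mathbb R^d/\mathbb R^F$ is $\Delta\,D\bar s(y)$, with $\Delta$ positive diagonal.

This induced map has positive eigenvalues, so (6) shows that every $\partial_i\bar s_i(y)$ is positive. By (6) with $\Delta=I$, these numbers are the eigenvalues of $D\bar s(y)$. A matrix of finite order with positive eigenvalues is $I$, so (R) gives $\bar s=\mathrm{id}$.

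*Step 6: proof of (ii).* If $F=\emptyset$, then $s=\bar s=\mathrm{id}$. If $F=\{k\}$, then $s(z)=(z_J,\psi(z_J,z_k))$. Restricting (5) to the invariant line $\mathbb R^F$ and using (4) gives $\partial_k\psi>0$. Preservation of $p$ then reads

$$p(z_J,z_k)=p(z_J,\psi)\,\partial_k\psi.$$

For almost every $z_J$, the positive function $p(z_J,\cdot)$ is integrable. An increasing bijection that preserves it also preserves its strictly increasing distribution function, so it is the identity. By continuity, $s=\mathrm{id}$. Since $u$ was arbitrary, Lemma 2 proves (ii).

*Step 7: proof of (iii).* By Step 5, the submersion $\rho=(r_u)_J$ does not depend on $u$, and $\widehat\Pi=\bar\Pi\circ\rho$. On the dense set $\rho^{-1}(\Omega_J)$ we have $\ker D\rho=\ker D\widehat\Pi$. This is a coordinate subspace, by (2) for the diverse candidate. By continuity and connectedness, $\ker D\rho$ is one coordinate subspace $\mathbb R^{\hat F}$ everywhere.

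Hence $\hat F$ is the set of flat factors of the candidate, and $\widehat\Omega=\rho^{-1}(\Omega_J)$ is dense. Each $r_u$ maps the fibers $\{\hat z_{\hat J}\}\times\widehat{\mathcal Z}_{\hat F}$ onto the fibers $\{z_J\}\times\mathcal Z_F$. All the $r_u$ induce the same diffeomorphism $\bar\rho:\widehat{\mathcal Z}_{\hat J}\to\mathcal Z_J$.

Fix a pair of corresponding fibers, put $K=D\bar\rho$, and let $j\in\hat J$. Step 2 applies to the candidate. So $\widehat W_j$ is constant on its fiber, and it contains $\widehat W=W$ with codimension one. It also contains $\partial_j\hat g_u$ for every $u$. As each $r_u$ maps onto the true fiber, we obtain

$$\sum_{i\in J}K_{ij}\,a_i(z,u)\,\partial_ig_0(z)\in\widehat W_j$$

for every $u$ and every $z$ in that fiber.

Since $\widehat W_j/W$ is a line, the vector $(K_{ij}a_i(z,u))_{i\in J}$ is proportional to $(K_{ij})_{i\in J}$. Thus $K_{ij}K_{kj}\ne0$ forces $\mathbf a_i=\mathbf a_k$ on the fiber. By diversity and continuity, each column of $K$ has only one nonzero entry. As in Lemma 2, $\bar\rho$ is a permutation followed by scalar diffeomorphisms. This proves (iii). □

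### C.3 Proof of Theorem 2

A *net chart* is a $C^2$ diffeomorphism $f$ between open subsets of $\mathbb R^d$ for which some three-element set $T$ of indices satisfies

$$\partial_{ij}f\in\operatorname{span}(\partial_if,\partial_jf)\qquad(i\ne j\text{ in }T).$$

Call $p$ *rigid* if there is no germ

$$s=f_1^{-1}\circ\hat f_1\circ\hat f_0^{-1}\circ f_0\tag{7}$$

at a point $z\in\mathcal Z$, built from four net charts, such that $s(z)\in\mathcal Z\setminus\{z\}$ and $p=(p\circ s)|\det Ds|$ near $z$. Let $\mathcal G$ be the set of rigid densities. It depends only on $\mathcal Z$.

*Step 1: rigidity implies recovery.* Suppose $r_u(\hat z)\ne r_0(\hat z)$. This is an open condition, so we may assume that three candidate profiles are distinct near $\hat z$.

Choose a coordinate projection $P:\mathbb R^{d_x}\to\mathbb R^d$ that is injective on $\widehat\Gamma(\hat z)$. This space equals $\Gamma(r_v(\hat z))$ for every $v$. Hence

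$$f_v=Pg_v\ \text{ near }r_v(\hat z),\qquad \hat f_v=P\hat g_v\ \text{ near }\hat z\tag{8}$$

are local diffeomorphisms, and they are net charts by (1). So $s_u=f_u^{-1}\circ\hat f_u\circ\hat f_0^{-1}\circ f_0$ has the form (7), and $p$ is not rigid.

It remains to show that $\mathcal G$ is residual.

*Step 2: a third derivative of a net chart.* Take $T=\{1,2,3\}$, and let $\omega^1,\dots,\omega^d$ be the rows of $(Df)^{-1}$. These are $C^1$. For each $l$, choose an ordering $(i_l,j_l,k_l)$ of $T$ with $l\notin\{i_l,j_l\}$. Then $\omega^l\cdot\partial_{i_lj_l}f=0$. We claim that, as distributions,

$$\partial_{123}f=-\sum_{l=1}^d\big(\partial_{k_l}\omega^l\cdot\partial_{i_lj_l}f\big)\,\partial_lf.\tag{9}$$

For smooth $f$ this is a form of Darboux's equations. We need it for $f\in C^2$.

For a compactly supported $C^1$ vector field $\xi$, set $\Lambda(\xi)=-\int\partial_{ij}f\cdot\partial_k\xi$, where $(i,j,k)$ is an ordering of $T$. This does not depend on the ordering when $\xi$ is smooth, and hence, by approximation, when $\xi$ is $C^1$.

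Write a smooth test field as $\xi=\sum_l\xi_l\omega^l$, with $\xi_l=\xi\cdot\partial_lf$. Using the ordering chosen for $l$, we find

$$\Lambda(\xi_l\omega^l)=-\int\xi_l\;\partial_{k_l}\omega^l\cdot\partial_{i_lj_l}f.$$

Summing over $l$ proves (9). Its right side is a rational function of $Df$ and $D^2f$, whose denominator is a power of $\det Df$.

*Step 3: entropy of net charts.* For a closed cube $Q$, let $\mathcal F(Q,M)$ be the set of net charts defined near $Q$ whose derivatives of order at most two are bounded by $M$ on $Q$, and which satisfy $|f(z)-f(z')|\ge|z-z'|/M$ on $Q$. We claim that $\mathcal F(Q,M)$ splits into $\exp O(\epsilon^{-\gamma})$ classes of uniform diameter $O(\epsilon)$, where

$$\gamma=\frac{d-1}{2}+\frac13<\frac d2.$$

There are finitely many choices of $T$, so take $T=\{1,2,3\}$. By (9), $\partial_{123}f$ is continuous and uniformly bounded over the class. By mollification, a mixed third difference of $f$ in these coordinates equals the integral of $\partial_{123}f$ over the corresponding three-dimensional box.

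Cut $Q$ by $O(\epsilon^{-1/3})$ hyperplanes orthogonal to the first three axes, including the faces, with spacing at most $\epsilon^{1/3}$. For $z\in Q$, take the mixed difference between $z$ and the point obtained by rounding its first three coordinates down to the grid. It expresses $f(z)$ as a signed sum of seven values on the hyperplanes, with error $O(\epsilon)$. Applying Fact 3 with $n=d-1$ on each hyperplane proves the claim.

*Step 4: countably many exceptional sets.* Fix an integer $M$ and closed cubes $Q,\widehat Q,Q',Q''$ with rational vertices, where $Q,Q'\subset\mathcal Z$ are disjoint and $Q''\subseteq Q'$. Let $\mathcal S$ be the set of maps $s:Q\to Q'$ of the form (7) with

$$f_0\in\mathcal F(Q,M),\qquad \hat f_0,\hat f_1\in\mathcal F(\widehat Q,M),\qquad f_1\in\mathcal F(Q',M),$$

and with $\hat f_0^{-1}(f_0(Q))\subseteq\widehat Q$. The uniform bi-Lipschitz bounds show that changing the four charts by $O(\epsilon)$ changes $s$ by $O(\epsilon)$. So $\mathcal S$ obeys the bound of Step 3.

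Let $\mathcal B$ be the set of densities $q$ for which some $s\in\mathcal S$ satisfies

$$\int_Q(\zeta\circ s)\,q=\int\zeta\,q\quad\text{for all bounded Borel }\zeta\text{ vanishing outside }Q''.\tag{10}$$

Every non-rigid density lies in one of these countably many sets $\mathcal B$. To see this, choose small cubes around the base points of its germ, then choose $Q''\subseteq s(Q)$ and $M$ large, and change variables.

*Step 5: each $\mathcal B$ is nowhere dense.* Suppose that the closure of $\mathcal B$ contains a neighborhood of some density $p$.

Divide $Q''$ into $n^d$ cells of side $h\asymp1/n$. Take a smooth function $\phi$ supported inside the unit cube, with $\int\phi=0$ and $\int\phi^2=1$. Let $\phi_j(z)=\phi((z-z^{(j)})/h)$ be its copy on cell $j$. Put

$$p_\sigma=p+\delta h\sum_j\sigma_j\phi_j,\qquad \sigma\in\{0,1\}^{n^d}.$$

We have $\|p_\sigma-p\|_{C^1}=O(\delta)$, uniformly in $n$ and $\sigma$. Fix $\delta>0$ so small that all the $p_\sigma$ are densities in the given neighborhood. Choose $q_\sigma\in\mathcal B$ with $|q_\sigma-p_\sigma|\le h^2$ on $Q\cup Q'$, and let $s_\sigma\in\mathcal S$ satisfy (10) for $q_\sigma$.

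Choose $\beta$ with $2<\beta<d/\gamma$. For large $n$ we have $\exp O(h^{-\beta\gamma})<2^{n^d}$. Hence two labels $\sigma\ne\sigma'$ satisfy $\|s_\sigma-s_{\sigma'}\|_\infty=O(h^\beta)$. After exchanging them if necessary, some $j$ has $\sigma_j=1$ and $\sigma'_j=0$. Then

$$\int\phi_j\,(q_\sigma-q_{\sigma'})=\delta h^{d+1}+O(h^{d+2}).$$

By (10), the same quantity equals

$$\int_Q\big[(\phi_j\circ s_\sigma)\,q_\sigma-(\phi_j\circ s_{\sigma'})\,q_{\sigma'}\big].$$

Since $p_\sigma=p_{\sigma'}=p$ on $Q$, the integrand is $O(h^{\beta-1}+h^2)$. It is supported on the two preimages of cell $j$. These have volume $O(h^d)$, by (10) applied to the indicator of the cell and the positive lower bound for the densities on $Q$.

We conclude that $\delta h^{d+1}=O(h^{d+\beta-1}+h^{d+2})$, which is false for small $h$. So each $\mathcal B$ is nowhere dense, and $\mathcal G$ is residual. □

### C.4 Proof of Theorem 3

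Let $m_N=\binom{N+d}{d}$ be the number of coefficients in a scalar $N$-jet. Say that a collection of tuples of smooth germs has *weight* $w$ if, for every $N$, its $N$-jets are covered by countably many smooth images of open sets of dimension at most $wm_N+O(N^{d-1})$. Base points count as part of a jet. We use three rules.

- Arbitrary scalar germs in $d$ variables have weight $1$. Germs in fewer variables, and germs of one fixed map, have weight $0$.
- Germs built by composition, inversion and arithmetic from a fixed finite list of ingredients have at most the total weight of that list. Indeed, their jets are smooth functions of the jets of the ingredients.
- Smooth net charts have weight $0$. Differentiating (9) expresses every derivative that involves all three indices of $T$ through derivatives of lower order. Only $O(N^{d-1})$ derivatives of order at most $N$ remain.

**Lemma 5 (Dimension count).** *Let $n\le3$. Let $\mathcal E$ be a collection, of weight $w<n$, of tuples $(t_1,\dots,t_n)$ of germs of local diffeomorphisms of $\mathcal Z$. Suppose that the members of each tuple have a common base point $z$, and that $z,t_1(z),\dots,t_n(z)$ are distinct. If $L$ is large enough, then for almost every $\theta$ no tuple in $\mathcal E$ has all its members preserving $p_\theta$. The required $L$ depends only on $d$ and the weight bound.*

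*Proof.* Write $\chi(z)=(\tanh z_i)_i$. The germ $t_l$ preserves $p_\theta$ exactly when

$$\theta\circ\chi\circ t_l-\theta\circ\chi=\log p_0-(\log p_0)\circ t_l-\log|\det Dt_l|.$$

Taking $N$-jets gives $nm_N$ affine equations for $\theta$. Their coefficients are smooth functions of the $(N+1)$-jet of the tuple.

The linear part of this system is surjective when $L\ge4N+3$, because polynomials of that degree take arbitrary $N$-jets at up to four distinct points. To prescribe the jet at one point and kill the others, multiply a polynomial of degree $N$ by $(N+1)$-th powers of affine functions that vanish at the other points but not at the chosen one.

Take $N$ so large that the $(N+1)$-jets of $\mathcal E$ are covered by parametrizations of dimension $e<nm_N$. This is possible because $w<n$ and $m_{N+1}/m_N\to1$. Restrict each parametrization to the open set where the points are distinct and lie in $\mathcal Z$, and the derivatives are invertible.

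By surjectivity, the pairs of a parameter and a solution $\theta$ form a smooth manifold of dimension $e+m_L-nm_N<m_L$. Its projection to the $m_L$-dimensional space of polynomials is null. A countable union of null sets is null. □

We apply Lemma 5 to the finitely many collections described below, and we discard their null sets. Their weight bounds depend only on $d$. For $d\ge3$, the collections do not depend on either generator.

**Part (i).** The germs (7) built from smooth net charts have weight $0$. Lemma 5 with $n=1$ excludes those that move their base point. Step 1 of Appendix C.3 completes the proof.

For the other parts, suppose that the maps $r_u$ are not all equal. By shrinking finitely many times, choose a box $V$ with three properties: the $r_u$ are not all equal on $V$; the charts (8) are defined; and each equality $r_u=r_v$ or $\hat{\mathbf a}_i=\hat{\mathbf a}_j$ holds either everywhere or nowhere on $V$.

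**Part (ii).** By the proof of (i), the candidate has at most two distinct profiles on $V$. Since $d\ge3$, some class $I$ of equal profiles has at least two members. Let $I'$ be its complement.

Equation (3) for the candidate shows that the common gain $\lambda_u$ of the class $I$ does not depend on $\hat z_I$. Therefore

$$\hat f_u=\lambda_u(\hat z_{I'})\,\hat f_0+b_u(\hat z_{I'}).\tag{11}$$

Suppose $|I'|\ge2$. Then $I'$ is the other class, and in the same way $\hat f_u=\mu_u(\hat z_I)\hat f_0+c_u(\hat z_I)$. At any given point, some $v$ has $\lambda_v\ne\mu_v$, so nearby

$$\hat f_0=\frac{c_v-b_v}{\lambda_v-\mu_v}.$$

Thus $\hat f_0$ and $\hat f_u$ have weight $0$. The true charts are net charts, so $s_u$ has weight $0$ as well. Lemma 5 with $n=1$ excludes this case.

Hence $|I'|\le1$. Let $\kappa=(r_0^{-1})_{I'}$, or $\kappa=0$ if $I'$ is empty. By (11),

$$s_u=f_u^{-1}\circ\big(\lambda_u(\kappa)f_0+b_u(\kappa)\big).$$

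The scalar germ $\kappa$ is shared by all conditions, and the other ingredients have weight $0$. So pairs $(s_u,s_v)$ have weight $1$. By Lemma 5 with $n=2$, there are at most two distinct maps $r_u$ on $V$.

Two of the three separating conditions must therefore have the same relabeling on $V$. Lemma 2 then gives $d\ge3$ distinct candidate profiles at some point of $V$, a contradiction.

**Part (iii).** Now $d=2$ and $g$ is fixed, so the germs $f_u$ have weight $0$. For any $u,v$, write

$$\partial_i\hat f_u=\alpha_i\,\partial_i\hat f_v,\qquad \partial_{12}\hat f_v=c_1\,\partial_1\hat f_v+c_2\,\partial_2\hat f_v.$$

Differentiate the first identity for each $i$ in the other variable, and compare coefficients. This gives

$$\partial_{12}\hat f_u=\alpha_2c_1\,\partial_1\hat f_v+\alpha_1c_2\,\partial_2\hat f_v.$$

The right side is a smooth function of $D\hat f_u$ and the $2$-jet of $\hat f_v$. By induction, the $N$-jet of $\hat f_u$ is a smooth function of the $N$-jet of $\hat f_v=f_v\circ r_v$ and of $O(N)$ pure derivatives. So a tuple of at most three misalignments has at most the weight of $r_v$, for any choice of $v$.

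An arbitrary $r_v$ has weight $2$. By Lemma 5 with $n=3$, there are at most three distinct maps $r_u$ on $V$. Two of the four separating conditions therefore share a relabeling $r_v$ on $V$.

By Lemma 2, this $r_v$ is componentwise, so it has weight $0$. Then every $s_u$ has weight $0$, and Lemma 5 with $n=1$ gives a contradiction. □

### C.5 Proof of Proposition 1

In (a) and (b), $p$ is the standard Gaussian density on $\mathbb R^d$. Each coordinate of $g_0$ depends on one variable $z_i$, and $g_1$ is obtained by multiplying that coordinate by $i$. The true profiles are thus $(1,i)$, and the generators are proper embeddings.

**(a)** Let $g_0(z)=(z,z_3^2,\dots,z_d^2)$. Exactly the first two factors are flat. Let $R$ be a small nonzero rotation of the plane. Then $\operatorname{diag}(1,2)R=K\widehat DK^{-1}$ for a real matrix $K$ and a diagonal matrix $\widehat D$ close to $\operatorname{diag}(1,2)$. Extend $R$ and $K$ by the identity on the remaining coordinates, and put

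$$\hat g_0=g_0\circ K,\qquad \hat g_1=g_1\circ R\circ K,\qquad \hat p=(K^{-1})_\#p.$$

The laws agree because $R$ preserves $p$. The candidate has shared directions, with the distinct positive gains $\widehat D_{11},\widehat D_{22},3,\dots,d$. Since $\operatorname{diag}(1,2)R$ is not diagonal, $H_0=K^{-1}$ is not componentwise.

**(b)** Let $g_0(z)=(z,z_1^3,z_2^2,\dots,z_d^2)$, for which every factor is curved. Put $\hat p=p$, $\hat g_0=g_0$, and $\hat g_1(z)=g_1(-z_1,z_2,\dots,z_d)$. The laws agree, and the candidate gains are $-1,2,\dots,d$. But $H_0=\mathrm{id}$ while $H_1$ reverses $z_1$, so no single correspondence serves both conditions.

**(c)** Take a nonzero $\psi\in C_c^\infty(\mathbb R^2)$, and let $s$ be the flow of $p^{-1}(-\partial_2\psi,\partial_1\psi)$ at a small positive time. Then $s\ne\mathrm{id}$ preserves $p$, equals the identity outside a compact set, and is $C^1$-close to the identity.

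The Jacobian of $S=g_1\circ s$ has distinct positive eigenvalues. It has smooth eigenvector fields $(1,\alpha)$ and $(\beta,1)$ with $|\alpha|,|\beta|\le1/2$. Their integral curves are graphs of slope at most $1/2$ over the first and second axes, respectively. By the contraction principle, each curve of one family meets each curve of the other exactly once, and it does so transversally.

Labeling the curves by their intercepts with the axes therefore gives a smooth diffeomorphism $\hat g_0$ of $\mathbb R^2$ whose coordinate directions are eigenvectors of $DS$. Put $\hat g_1=S\circ\hat g_0$ and $\hat p=(\hat g_0^{-1})_\#p$.

This is a diverse candidate whose gains are the eigenvalues of $DS$. Its misalignment is $s_1=s\ne\mathrm{id}$, so it does not recover all factors. □
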